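# A Short, Corrected Analysis of Private Aggregation of Locally Trained Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties that cannot pool their data can still build a common classifier by training locally, averaging and adding noise. The main result of Pathak, Rane and Raj [1] says that this classifier is differentially private and has small excess risk. We show that the result cannot be proved at full strength, because its three error bounds are false as stated. We prove the privacy theorem in full for Euclidean Laplace noise, and give a short proof of a corrected bound on the true excess risk. The corrected bound implies the published one, with the published constants, when $1/8\le\lambda\le1$ and every party holds at least a twelfth of the average number of records. Counterexamples show that both a balance condition and a lower limit on the regularization parameter $\lambda$ are needed. The proof uses one Taylor expansion and the sensitivity bound that already gives privacy.

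## 1 Introduction

Personal records are often divided among institutions that may not exchange them. Suppose that $K$ such parties hold $n$ records in total and want a joint classifier. The classifier should (a) reveal little about any one record, and (b) perform almost as well as one trained on all the records.

Pathak, Rane and Raj [1] propose a noisy average of local logistic regression classifiers. Their Theorem 4.1 addresses (a). They address (b) in three steps, bounding the distance from the average to the pooled classifier (Theorem 4.2), the empirical excess risk (Theorem 4.3), and finally the true excess risk (Theorem 4.4). The last step invokes the fast-rate theorem of Sridharan, Shalev-Shwartz and Srebro [2], which rests on localized Rademacher complexity.

We instead compare the average directly with the minimizer of the true risk. A Taylor expansion bounds the expected distance between them. This distance is concentrated for the same reason that the mechanism is private: no single record can move the average far. No uniform convergence argument is needed, and the one concentration inequality we use is proved in the appendix.

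Our risk bound falls short of the published statement in its range of parameters. Section 5 shows that some shortfall is unavoidable. Even for independent, identically distributed (i.i.d.) records, all three published error bounds can fail with probability tending to one.

## 2 Differential Privacy

Two databases are *adjacent* if one is obtained from the other by replacing a single record. The number of records held by each party is fixed.

**Definition.** A mechanism whose output on $D$ has density $p_D$ is $\epsilon$-differentially private [3] if, for all adjacent $D,D'$ and all outputs $w$,

$$\left|\log\frac{p_D(w)}{p_{D'}(w)}\right|\le\epsilon. \tag{1}$$

### 2.1 Related Work

Dwork *et al.* [3] calibrate noise to sensitivity, and Chaudhuri and Monteleoni [4] apply this to logistic regression. Their sensitivity bound is a form of the stability studied by Bousquet and Elisseeff [5]. Jayaraman *et al.* [6] observe that averaging divides the sensitivity by $K$. Our privacy proof is this known argument, and we claim no novelty for it.

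Mann *et al.* [7] apply McDiarmid's inequality [8] to averaged classifiers. Zhang, Duchi and Wainwright [9] use a Taylor expansion to obtain mean squared error $O(1/n+K^2/n^2)$ for equal splits, and Rosenblatt and Nadler [10] give exact asymptotics. Our proof combines the ideas of [7] and [9]. The analysis in [9] covers more general losses, and involves localization, eighth moments and a factor $\log d$. In the present setting, global strong convexity and the Frobenius norm reduce this work to two variance computations.

Stability arguments also give high-probability rates of order $1/(\lambda n)$ without smoothness [11, 12], but they require much deeper moment inequalities. Shalev-Shwartz *et al.* [13] note that smoothness gives high-probability bounds at the price of a worse dependence on $\lambda$. We make the same trade.

Garin and Quintana [14] study the effect of unequal sample sizes on averaging. Shamir, Srebro and Zhang [15] show that averaging suffers from bias when $\lambda$ is small, and our third counterexample adapts their idea to the logistic loss. We know of no earlier refutation of the bounds in [1].

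## 3 Multiparty Classification Protocol

We study the output of the protocol in [1]. Its cryptographic implementation plays no role here.

### 3.1 Training Local Classifiers

Write a record $(x,y)$, with $y=\pm1$, as $z=yx\in\mathbb R^d$. Norms are Euclidean unless marked, and $\|z\|\le1$ throughout. Party $j$ holds $n_j$ records, and $n_{(1)}=\min_j n_j$. For $\lambda>0$ and a distribution $Q$ on the unit ball, let

$$J_Q(w)=\mathbb E_{z\sim Q}\,\ell(w^Tz)+\lambda\|w\|^2,\qquad \ell(t)=\log(1+e^{-t}). \tag{2}$$

We use three instances of this objective.

| Distribution $Q$ | Objective | Minimizer |
|---|---|---|
| uniform on the records of party $j$ | $J_j$ | $\hat w_j$ |
| uniform on all $n$ records | $J$ | $w^*$ |
| the population | $\tilde J$ | $w^\circ$ |

Put $\phi(t)=-\ell'(t)=1/(1+e^t)$. Then $\ell''=\phi(1-\phi)$ and $|\ell'''|=\phi(1-\phi)|1-2\phi|$, so

$$|\ell'|\le1,\qquad 0\le\ell''\le\tfrac14,\qquad|\ell'''|\le\tfrac1{6\sqrt3}<\tfrac1{10}. \tag{3}$$

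The Hessian of $J_Q$ therefore lies between $2\lambda I$ and $(2\lambda+\frac14)I$. If $w_Q$ is the minimizer, then for every $w$,

$$\|w-w_Q\|\le\frac{\|\nabla J_Q(w)\|}{2\lambda}, \tag{4}$$

$$\lambda\|w-w_Q\|^2\le J_Q(w)-J_Q(w_Q)\le(\lambda+\tfrac18)\|w-w_Q\|^2. \tag{5}$$

Here (4) follows from $2\lambda\|w-w_Q\|^2\le\nabla J_Q(w)^T(w-w_Q)$, and (5) from Taylor's theorem.

### 3.2 Publishing the Aggregate Classifier

The parties release $\hat w^s=\hat w+\eta$, where $\hat w=\frac1K\sum_j\hat w_j$. The noise $\eta$ is independent of the data and has density proportional to $e^{-\|\eta\|/\theta}$, where

$$\theta=\frac2{n_{(1)}\epsilon\lambda}.$$

This is the multivariate Laplace distribution of [4]. Noise with independent Laplace coordinates is discussed after Theorem 4.1.

In polar coordinates, $\|\eta\|$ has density proportional to $t^{d-1}e^{-t/\theta}$. It is thus distributed as a sum of $d$ independent exponentials of mean $\theta$. If the sum exceeds $t$, some summand exceeds $t/d$. A union bound gives

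$$\Pr\big(\|\eta\|>d\theta\log d+u\big)\le e^{-u/(d\theta)}\qquad(u\ge0). \tag{6}$$

### 3.3 The Published Error Bounds

For $0<\delta<1$, set

$$A=\frac{K-1}{\lambda n_{(1)}},\qquad B=d\theta\log\frac d\delta,\qquad L=\log\frac1\delta.$$

After collecting terms, Theorems 4.2, 4.3 and 4.4 of [1] assert

$$\|\hat w-w^*\|\le A, \tag{P1}$$

$$J(\hat w^s)-J(w^*)\le\tfrac12(\lambda+1)(A+B)^2, \tag{P2}$$

$$\tilde J(\hat w^s)-\tilde J(w^*)\le(\lambda+1)(A+B)^2+\frac{16(32+L)}{\lambda n}, \tag{P3}$$

the last two with probability at least $1-\delta$.

## 4 Theoretical Analysis

### 4.1 Proof of Differential Privacy

**Theorem 4.1.** *The classifier $\hat w^s$ is $\frac{\epsilon}{2K}$-differentially private, and hence $\epsilon$-differentially private.*

*Proof.* Replacing a record of party $j$ changes $\nabla J_j$ by at most $2/n_j$ at every point. So the new gradient at the old minimizer has norm at most $2/n_j$. By (4), the new average $\hat w'$ satisfies

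$$\|\hat w-\hat w'\|\le\frac1{K\lambda n_j}. \tag{7}$$

The left side of (1) is $\big|\|w-\hat w\|-\|w-\hat w'\|\big|/\theta\le\|\hat w-\hat w'\|/\theta\le\epsilon/(2K)$. □

**Remark.** The privacy proof in [1] is written with $\ell_1$ norms, although the sensitivity bound it quotes is Euclidean. If $\eta$ has independent Laplace coordinates of scale $\theta$, the argument above gives privacy $\sqrt d\,\epsilon/(2K)$. This is at most $\epsilon$ when $d\le4K^2$.

For that noise, a restriction on $d$ is necessary. Let the smallest party hold one record $\pm z$, where $z=(1,\dots,1)/\sqrt d$, and zeros otherwise. Its classifier is $\pm bz$ with $2\lambda n_{(1)}b=\phi(b)$. The largest log density ratio is $2b\sqrt d/(K\theta)$, which tends to $\sqrt d\,\epsilon/(4K)$ as $n_{(1)}\to\infty$.

The error bounds below hold for either noise. With independent coordinates, $\|\eta\|\le\|\eta\|_1$, and $\|\eta\|_1$ is again a sum of $d$ exponentials, so (6) remains valid.

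### 4.2 Analysis of Excess Error

In this subsection the records are drawn i.i.d. from the population. Let

$$H=\nabla^2\tilde J(w^\circ),\qquad \kappa=\frac1{16\lambda}+\frac1{160\lambda^2}.$$

We first show that the error of a classifier trained on $m$ records is a centered linear term plus a remainder of order $1/m$.

**Lemma 4.2.** *Let a sample of size $m$ have objective $J_S$ and minimizer $w_S$, and put $\xi=\nabla J_S(w^\circ)$. Then $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le1/m$, and*

$$w_S-w^\circ=-H^{-1}\xi+\rho,\qquad\text{where}\quad\mathbb E\|\rho\|\le\frac\kappa{\lambda m}.$$

*Proof.* Put $G=\nabla^2J_S(w^\circ)-H$. Since $\nabla\tilde J(w^\circ)=0$, the quantities $\xi$ and $G$ are the centered sample means of $\ell'(z^Tw^\circ)z$ and $\ell''(z^Tw^\circ)zz^T$. Variances add, so (3) gives $\mathbb E\|\xi\|^2\le1/m$ and, in the Frobenius norm, $\mathbb E\|G\|_F^2\le1/(16m)$.

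Let $\Delta=w_S-w^\circ$. By (4), $\|\Delta\|\le\|\xi\|/(2\lambda)$. By Taylor's theorem and (3),

$$0=\nabla J_S(w_S)=\xi+(H+G)\Delta+r,\qquad\|r\|\le\|\Delta\|^2/20.$$

Thus $\rho=-H^{-1}(G\Delta+r)$. Since $H\succeq2\lambda I$,

$$\|\rho\|\le\frac{\|G\|_F\|\xi\|}{4\lambda^2}+\frac{\|\xi\|^2}{160\lambda^3}. \tag{8}$$

Take expectations and apply Cauchy–Schwarz. □

For an equal split, the linear terms of $\hat w$ and $w^*$ coincide. This gives replacements for (P1) and (P2). They are proved in the appendix and are not needed for the true risk.

**Theorem 4.3.** *Suppose all $n_j$ are equal, and let $T=\big(1+\sqrt{2\log((2K+2)/\delta)}\big)^2$. With probability at least $1-\delta$,*

$$\|\hat w-w^*\|\le A':=\frac{2\kappa T}{\lambda n_{(1)}}.$$

*With probability at least $1-2\delta$, $\;J(\hat w^s)-J(w^*)\le(\lambda+\frac18)(A'+B)^2$.*

For a general split, the relevant quantity is the effective sample size

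$$N=\frac{K^2}{\sum_j1/n_j},\qquad Kn_{(1)}\le N\le n.$$

Our main theorem holds for every split and every $\lambda>0$.

**Theorem 4.4.** *Let $a=\kappa/(\lambda n_{(1)})$ if $K\ge2$, and $a=0$ if $K=1$. With probability at least $1-\delta$,*

$$\tilde J(\hat w^s)-\tilde J(w^\circ)\le(\lambda+\tfrac18)(a+B+V)^2,\qquad\text{where}\quad V=\frac{1+\sqrt{2L}}{2\lambda\sqrt N}.$$

*Proof.* Put $X=\|\hat w-w^\circ\|$ and $\sigma=1/(2\lambda\sqrt N)$. By (5), it suffices to show that $X+\|\eta\|\le a+B+V$ with probability at least $1-\delta$.

*Mean.* Apply Lemma 4.2 to each party and average. The $\xi_j$ are independent and centered, so $\mathbb E\|\frac1K\sum_j\xi_j\|^2\le1/N$. Hence $\mathbb EX\le\sigma+a$. For $K=1$, this follows instead from $X\le\|\xi_1\|/(2\lambda)$.

*Concentration.* By (7), replacing a record of party $j$ changes $X$ by at most $1/(K\lambda n_j)$. The squares of these bounds, summed over all records, equal $4\sigma^2$. McDiarmid's inequality (Lemma A.1) gives

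$$\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2\sigma^2/2}.$$

*Noise.* Let $\tau=d\theta+\sigma/\sqrt{2L}$. For every real $u$,

$$\Pr\big(\|\eta\|>d\theta\log d+u\big)\le e^{-u/\tau}.$$

This follows from (6) if $u\ge0$ and is trivial otherwise. Condition on the data and take $u=\tau L+\sigma^2/(2\tau)-(X-\mathbb EX)$. Then

$$\Pr\Big(X+\|\eta\|>\mathbb EX+d\theta\log d+\tau L+\frac{\sigma^2}{2\tau}\Big)\le\delta\,e^{-\sigma^2/(2\tau^2)}\,\mathbb Ee^{(X-\mathbb EX)/\tau}\le\delta.$$

Finally, $d\theta\log d+\tau L=B+\sigma\sqrt{L/2}$ and $\sigma^2/(2\tau)\le\sigma\sqrt{L/2}$. The threshold is therefore at most $a+B+\sigma(1+\sqrt{2L})=a+B+V$. □

The terms $a$, $B$ and $V$ account for the bias of local training, the noise, and the sampling error. Recovering the published inequality is now arithmetic.

**Corollary 4.5.** *If $\frac18\le\lambda\le1$, then for every split, with probability at least $1-\delta$,*

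$$\tilde J(\hat w^s)-\tilde J(w^*)\le(\lambda+1)(A+B)^2+\frac{4(32+L)}{3\lambda N}. \tag{9}$$

*In particular, (P3) holds exactly as published if also $n\le12N$, for instance if $n_{(1)}\ge n/(12K)$. For $\lambda>1$, (9) holds with its first term doubled.*

*Proof.* We have $\tilde J(w^*)\ge\tilde J(w^\circ)$. For $\lambda\ge\frac18$ we have $\kappa\le\frac9{10}$, so $a\le A$. By Cauchy–Schwarz,

$$(\lambda+\tfrac18)(A+B+V)^2\le(\lambda+1)(A+B)^2+\tfrac87(\lambda+1)(\lambda+\tfrac18)V^2,$$

and also $(1+\sqrt{2L})^2\le\frac{65}{32}(32+L)$. On $[\frac18,1]$ we have $(\lambda+1)(\lambda+\frac18)\le\frac94\lambda$. Now (9) follows from $\frac87\cdot\frac94\cdot\frac{65}{128}<\frac43$.

For $\lambda>1$, use instead $(\lambda+\frac18)(A+B+V)^2\le2(\lambda+1)(A+B)^2+\frac94\lambda V^2$. □

The corollary places no restriction on $K$, $d$, $\epsilon$ or $\delta$. The value $\lambda=1$ and the three splits used in the experiments of [1] lie in its range. We do not claim that its numerical thresholds are sharp, or that the doubling for $\lambda>1$ is necessary.

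## 5 Counterexamples

Fix any $\epsilon$ and $\delta$. Each example below still works if the right sides of (P1)–(P3) are multiplied by an arbitrary constant.

**Proposition 5.1 (fixed data).** *For every $\lambda>0$, (P1) and (P2) fail for some data split equally between two parties.*

*Proof.* Let $d=1$. Give one party $m$ copies of $z=1$ and the other $m$ copies of $z=0$. None of $J_1,J_2,J$ depends on $m$. We have $\hat w_2=0$ and $\hat w_1=b>0$, where $2\lambda b=\phi(b)$. So $\hat w=b/2$, and

$$J'(\hat w)=\lambda b-\tfrac12\phi(b/2)=\tfrac12\big(\phi(b)-\phi(b/2)\big)<0.$$

Thus $|\hat w-w^*|$ and $J(\hat w)-J(w^*)$ are positive constants. As $m\to\infty$, both $A$ and $B$ tend to zero, and $\eta\to0$ in probability. □

Assuming i.i.d. records does not rescue the bounds.

**Proposition 5.2 (unequal split).** *For every $\lambda>0$, there is a sequence of i.i.d. instances with $K=2$ along which each of (P1), (P2) and (P3) holds with probability tending to zero.*

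*Proof.* Let $d=1$, let $z=\pm1$ with equal probability, and take $n_1=m$, $n_2=m^2$, with $m\to\infty$. Then $w^\circ=0$ and $H=2\lambda+\frac14$. A sample with mean $\bar z$ has $\xi=-\bar z/2$.

By Lemma 4.2, $\hat w_1=\bar z_1/(2H)+O_P(1/m)$, while $\hat w_2$ and $w^*$ are $O_P(1/m)$. The noise is also $O_P(1/m)$. By the central limit theorem, $\sqrt m\,\hat w$ and $\sqrt m\,\hat w^s$ converge in law to a centered normal variable of variance $(8\lambda+1)^{-2}$. By (5),

$$J(\hat w^s)-J(w^*)\ge\lambda(\hat w^s-w^*)^2,$$

$$\tilde J(\hat w^s)-\tilde J(w^*)\ge\lambda(\hat w^s)^2-(\lambda+\tfrac18)(w^*)^2.$$

In probability, the left sides of (P1), (P2) and (P3) are therefore at least of order $m^{-1/2}$, $m^{-1}$ and $m^{-1}$. The right sides are $O(m^{-1})$, $O(m^{-2})$ and $O(m^{-2})$. □

Here $N\sim4m$, so the order $1/N$ in (9) cannot be improved. Balance alone is not sufficient either, as the next result shows. Its proof is in the appendix.

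**Proposition 5.3 (small $\lambda$).** *There is a sequence of i.i.d. instances with $d=2$, equal splits and $\lambda\to0$ along which (P3) holds with probability tending to zero.*

## 6 Conclusion

One sensitivity estimate gives both the privacy of the perturbed aggregate classifier and the concentration of its error. Together with a Taylor expansion, it yields an explicit bound on the true excess risk for all parameters. This recovers the final bound of [1] for moderate regularization and roughly balanced parties. Without restrictions on the regularization and the split, that bound is false.

## Appendix

### A.1 Bounded Differences

**Lemma A.1 (McDiarmid [8]).** *Let $X$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable is replaced, and let $C=\sum_ic_i^2$. For $t,u\ge0$,*

$$\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2C/8},\qquad\Pr(X>\mathbb EX+u)\le e^{-2u^2/C}.$$

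*Proof.* Reveal the variables one at a time, and write $X-\mathbb EX$ as the sum of the increments of the conditional expectation of $X$. Given the past, the $i$th increment is centered and lies in an interval of length $c_i$. The second derivative of its log moment generating function is the variance of a tilted distribution on that interval, so it is at most $c_i^2/4$. Its conditional moment generating function is therefore at most $e^{t^2c_i^2/8}$. Iterating gives the first bound. Markov's inequality with $t=4u/C$ gives the second. □

### A.2 Proof of Theorem 4.3

Apply Lemma 4.2 to the $K$ local samples and to the pooled sample, with remainders $\rho_j$ and $\rho^*$. Since $J=\frac1K\sum_jJ_j$, the linear terms cancel:

$$\hat w-w^*=\frac1K\sum_j\rho_j-\rho^*.$$

For a sample of size $m$, each of $\|\xi\|$ and $4\|G\|_F$ has mean at most $m^{-1/2}$ and changes by at most $2/m$ when a record is replaced. By Lemma A.1, each exceeds $\sqrt{T/m}$ with probability at most $\delta/(2K+2)$.

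Outside these $2K+2$ events, (8) bounds every remainder by $\kappa T/(\lambda n_{(1)})$. This proves the first claim. The second follows from (5), since $\Pr(\|\eta\|>B)\le\delta$ by (6). □

### A.3 Proof of Proposition 5.3

Let $k\to\infty$ through the integers, and take

$$K=k^2,\qquad n_j=m=k^{14},\qquad\lambda=k^{-8}.$$

Then $A\le k^{-4}$, $B=O(k^{-6})$ and $\lambda n=k^8$. So the right side of (P3) is $O(k^{-8})$.

Consider distributions $Q$ with weights $q_1,q_2,p_+,p_-$ on the four points

$$(1/k,\,0),\qquad(0,1),\qquad(-\tfrac12,\tfrac12),\qquad(-\tfrac12,-\tfrac12).$$

The population has $p_\pm=1/(40k)$ and $q_2=\frac12$. Call $Q$ *regular* if $q_1,q_2\ge\frac14$ and $|p_\pm-1/(40k)|\le k^{-7}/2$. The population is regular. By Chernoff's bound, each local empirical distribution is irregular with probability $O(e^{-3k})$. Hence all $K$ are regular with probability tending to one.

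*The minimizer for regular $Q$.* Write $w=(u,v)$ and $\zeta=(p_+-p_-)/2$, so that $|\zeta|\le k^{-7}/2$. The identity $\ell(-t)=t+\ell(t)$ gives $J_Q=f(u)+g(v)+h(u,v)$, where

$$\begin{aligned}
f(u)&=q_1\ell(u/k)+\tfrac12(p_++p_-)u+\lambda u^2,\\
g(v)&=q_2\ell(v)-\zeta v+\lambda v^2,\\
h(u,v)&=p_+\ell\big(\tfrac{u-v}2\big)+p_-\ell\big(\tfrac{u+v}2\big).
\end{aligned}$$

Let $u_0$ and $v_0$ minimize $f$ and $g$, and let $k$ be large. Since $\phi(1)>\frac14$,

$$f'(k)\le-\frac1{16k}+\frac1{40k}+3k^{-7}<0,$$

so $u_0>k$. The derivative $g'(v)=-q_2\phi(v)-\zeta+2\lambda v$ is negative at $0$ and at $\zeta/(2\lambda)$, and positive at $k/2$. Thus

$$\frac{\max(\zeta,0)}{2\lambda}\le v_0\le\frac k2.$$

If $\zeta=0$, then also $g'(8\log k)>0$, so $v_0\le8\log k$.

At $(u_0,v_0)$ we have $\|\nabla J_Q\|=\|\nabla h\|\le e^{-k/4}$. By (4), $w_Q$ lies within $k^8e^{-k/4}=o(1)$ of $(u_0,v_0)$.

*The bias of the average.* The second coordinate of $w^\circ$ is thus at most $8\log k+o(1)$. When all parties are regular, the second coordinate of $\hat w$ is at least

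$$\frac1{2\lambda K}\sum_j\max(\zeta_j,0)-o(1).$$

The $\zeta_j$ are i.i.d. and centered, with variance $\nu^2=1/(80k^{15})$. Each $\zeta_j/\nu$ is a sum of independent centered terms bounded by $1/(2m\nu)\to0$, so it converges in law to a standard normal. Its second moment is $1$, so uniform integrability gives

$$\mathbb E\max(\zeta_j,0)/\nu\to1/\sqrt{2\pi}>\tfrac13.$$

By Chebyshev's inequality, $\frac1K\sum_j\max(\zeta_j,0)\ge\nu/3$ with probability tending to one. Since $\nu/(6\lambda)>\sqrt k/54$ and $\eta=O_P(k^{-6})$, we get $\|\hat w^s-w^\circ\|\ge\sqrt k/60$ with probability tending to one. On that event, (5) gives

$$\tilde J(\hat w^s)-\tilde J(w^\circ)\ge k^{-7}/3600. \tag{10}$$

*The pooled classifier.* We use the exchange argument of [5]. By (7) with one party, swapping a training record with a fresh test record moves $w^*$ by at most $1/(\lambda n)$. The swap preserves the joint distribution, and $\ell$ is $1$-Lipschitz, so

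$$\mathbb E\tilde J(w^*)\le\mathbb EJ(w^*)+\frac1{\lambda n}\le\tilde J(w^\circ)+k^{-8}.$$

By Markov's inequality, $\tilde J(w^*)-\tilde J(w^\circ)=O_P(k^{-8})$. Together with (10), this shows that the left side of (P3) is at least $k^{-7}/4000$ with probability tending to one, while its right side is $O(k^{-8})$. □
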